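# HOW LONG DOES SUBSAMPLING MCMC STAY ACCURATE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quiroz, Villani and Kohn (2015) run a pseudo-marginal chain in which each subsample starts at size $m$ and grows until the estimated variance of the log-likelihood estimator is small. Their error bound covers only subsamples of fixed size. We show that the accuracy of the adaptive sampler has a sharp cutoff in the length of the run. Suppose only that the sampled log-likelihood terms have kurtosis at most $K$, and let $\rho=\frac12\big(1+\sqrt{(K-1)/(K+3)}\big)$. The systematic error is then $O(m^{-1/2})$ for $\rho^{-m}$ iterations, up to a polynomial factor in $m$. After that the output can be entirely wrong, and no other stopping rule or bias correction with the same minimal cost lasts longer. The phenomenon also occurs in logistic regression with Taylor proxies. With probability proportional-to-size weights, the invariant distribution is asymptotically singular to the posterior. With the control variates of the published version of the method it is improper for every $m$, so the published error bound $O(n^{-1}m^{-2})$ cannot hold as stated. In both cases the chain nevertheless follows, for a time exponential in the number of observations $n$, a sampler whose target is within $O(n^{-3/2}m^{-2})$ of the posterior.

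**Keywords:** Pseudo-marginal MCMC, Subsampling, Sequential stopping, Kurtosis, Metastability.

## 1. Introduction

Subsampling reduces the cost of a Metropolis-Hastings (M-H) step by estimating the likelihood from a few observations. Nonnegative unbiased estimators do not exist in general (Jacob and Thiery, 2015), and exact methods use either bounds on every observation (Prado et al., 2024) or signed weights (Quiroz et al., 2021). Quiroz, Villani and Kohn (2015), henceforth QVK, accept a small bias instead. They estimate the log-likelihood by probability proportional-to-size (PPS) sampling, apply a variance correction of the kind introduced by Ceperley and Dewing (1999), and use the result in a pseudo-marginal chain (Andrieu and Roberts, 2009). Under a kurtosis bound and three exponential moment conditions, they show that the invariant distribution is within $O(m^{-1/2})$ of the posterior. Quiroz et al. (2019) replace PPS by control variates and state the rate $O(n^{-1}m^{-2})$.

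The sampler that QVK run differs from the one they analyze. In their Section 2.4, the subsample is enlarged until its own variance estimate falls below a tolerance. The rule is meant for parameter values where the weights are poor, and those are the values where the exponential moment conditions are doubtful. We ask what this sampler delivers when only the kurtosis bound is kept.

The answer depends on how long it runs. Occasionally the first $m$ draws nearly agree, the rule stops at once, and the likelihood is grossly overestimated. Such subsamples can dominate the invariant distribution, but they have no effect until one is drawn. We prove that the sampler is accurate until then, find the exact worst-case exponent of the waiting time, and show that the exponent cannot be improved.

The closest earlier work concerns the estimation of a single mean. The stopping rules go back to Stein (1945) and Chow and Robbins (1965). Hickernell et al. (2013) obtain confidence guarantees under a kurtosis bound. Kunsch et al. (2019) show that a fixed cost of order $K\log(1/\delta)$ is needed for confidence $1-\delta$, and that the expected error cannot be controlled uniformly. Our counterexample is in their spirit. Their bounds hold up to constant factors in the sample size, which leaves the exponent open. Confidence statements are also insufficient for a pseudo-marginal chain, whose behavior depends on exponential moments of the stopped estimator.

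Section 2 states the general results, Section 3 treats logistic regression, and Section 4 concludes. All proofs are in the supplementary material after the references.

## 2. MCMC with an adaptive subsample size

**2.1. The sampler.** Write the log-likelihood as $l(\theta)=\sum_{k=1}^n l_k(\theta)$. Let $p(\theta)$ be the prior and $\pi$ the posterior. Let $\tilde l_k$ be a cheap proxy for $l_k$, with total $\tilde l$. PPS draws indices $u_1,u_2,\dots$ independently with probabilities $p_k\propto|\tilde l_k|$, assumed positive, and observes
$$\zeta_i=\zeta(u_i),\qquad \zeta(k)=l_k/p_k .$$
The $\zeta_i$ are iid with mean $l$ and variance $\sigma_\zeta^2$. Dependence on $\theta$ is usually left implicit. Put
$$\hat l_j=\frac1j\sum_{i=1}^j\zeta_i,\qquad \hat\sigma_j^2=\frac1{j(j-1)}\sum_{i=1}^j(\zeta_i-\hat l_j)^2. \tag{2.1}$$

Fix a tolerance $v>0$ and start at $j=m\ge2$. While $\hat\sigma_j^2>v$, extend the sample to a size $j'$, determined by the draws so far, with
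$$j<j'\le\lceil j\hat\sigma_j^2/v\rceil. \tag{2.2}$$
The smallest choice adds one observation at a time. The largest is Equation (2.9) of QVK. With $N$ the final size, the likelihood estimator and its relative value are
$$\hat p=\exp\big(\hat l_N-\hat\sigma_N^2/2\big),\qquad W=\hat p/e^{l}.$$

Each iteration proposes $\theta'$, draws a fresh subsample there, and accepts by the M-H rule with $\hat p$ in place of the likelihood. The current estimate is kept on rejection. The target for $\theta$ is
$$\pi_m(\theta)\propto p_m(y|\theta)p(\theta),\qquad p_m(y|\theta)=E[\hat p].$$
If the first $m$ draws all select observation $k$, the rule stops with $\hat\sigma^2_m=0$. Therefore
$$p_m(y|\theta)\ge p_k^m\exp\{\zeta(k)\}\quad\text{for every }k. \tag{2.3}$$
Adaptation has no effect on this lower bound.

**2.2. Theory.** We keep only part (i) of the assumption in QVK.

**Assumption 1.** *There is a $K\ge1$ such that $E[(\zeta_1-l)^4]\le K\sigma_\zeta^4$ for all $\theta$.*

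*Remark.* The variance $\sigma^2_\zeta(\theta)$ may be unknown and unbounded in $\theta$.

Define
$$\rho=\frac12\left(1+\sqrt{\frac{K-1}{K+3}}\right),\qquad \bar m(\theta)=\max\{m,\sigma_\zeta^2(\theta)/v\}.$$
A two-point distribution with probabilities $\rho$ and $1-\rho$ has kurtosis $K$. The size $\bar m$ is the one we would use if the variance were known. For a run $\theta_0,\dots,\theta_{T-1}$, write $\bar h_T=T^{-1}\sum_{t<T}h(\theta_t)$ and $\pi(h)=\int h\,d\pi$.

**Theorem 1.** *Under Assumption 1 there are constants $C$ and $m_0$, depending only on $K$ and $v$, with the following properties for $m\ge m_0$.*

i. *For each $\theta$ there is a set $G=G_\theta$ of subsamples such that*
$$\Pr(G^c)\le m^C\rho^m,\qquad E[(W^4+W^{-4})1_G]\le C.$$

ii. *For each $\theta$, $\;|E[W1_G]-1|\le Cm^{-1/2}$.*

iii. *Suppose that the full-data M-H chain with the same proposal has right spectral gap at least $g>0$. Let the law of $\theta_0$ be at most $\beta\pi$, and draw the first subsample as in Section 2.1. Then, for every $T$ and every $h$ with values in $[0,1]$,*
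$$E|\bar h_T-\pi(h)|\le \frac{C}{\sqrt m}+C\sqrt{\frac{\beta}{gT}}+T\,m^C\rho^m. \tag{2.4}$$

iv. *If observations are added one at a time, $m^{-1/2}$ can be replaced by $\bar m(\theta)^{-1/2}+e^{-m/C}$ in (ii), and by the posterior mean of this quantity in (iii).*

The first term of (2.4) is the rate of QVK, and the second is the usual Monte Carlo error of the full-data chain. The third grows with the length of the run. The set $G$ is used only in the analysis, so the bound applies to the unmodified sampler.

The third term cannot be avoided by changing the estimator. Consider any procedure that knows $\tilde l$, reads $\zeta_1,\zeta_2,\dots$ sequentially, possibly randomizes, and stops to return some $\hat p\ge0$. Say that it has *minimal cost at most $m$* if, when all the $\zeta_i$ equal $\tilde l$, it returns $e^{\tilde l}$ after at most $m$ draws on average. This asks only that it be cheap and correct when the proxies are perfect. The rules of Section 2.1 qualify.

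**Theorem 2.** *For every $K\ge1$, $m$ and $\eta>0$, there are a model satisfying Assumption 1, a proposal with $g\ge1$, and an indicator function $h$ with the following property. For every procedure of minimal cost at most $m$, every initial distribution and every $T$, the pseudo-marginal chain satisfies*
$$E|\bar h_T-\pi(h)|\ge1-\eta-\frac1{T\rho^m}.$$

Letting $T\to\infty$ shows that Assumption 1 gives no control over the invariant distribution of any such procedure. A guarantee under this assumption has to be of the finite-horizon form (2.4).

**2.3. Choosing the initial subsample size.** Fix $K$, $v$, $\beta\ge1$ and $g\in(0,1]$. Let $\mathcal R(m,T)$ be the supremum of $E|\bar h_T-\pi(h)|$ over the models, proposals, initial laws and functions allowed in Theorem 1(iii). The two theorems immediately give a sharp threshold.

**Corollary 1.** *Let $c_K=1/\log(1/\rho)$ and $m=\lceil c\log T\rceil$ with $c>0$. As $T\to\infty$,*
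$$\mathcal R(m,T)\to0\ \text{ if }c>c_K,\qquad \mathcal R(m,T)\to1\ \text{ if }c<c_K.$$

Since $c_K=K+\frac32+O(1/K)$, the initial size should exceed about $(K+\frac32)\log T$. The tolerance $v$ does not enter this threshold.

For scale, the survival example of QVK starts from $m=20$ firms and runs for $T=11{,}000$ iterations. At $K=3$ we have $\rho^{-20}\approx115$, so Theorem 2 supplies a model in which such a run misses a posterior probability by more than $0.98$ on average. This is a worst case and makes no claim about their data.

## 3. Application to logistic regression

The model in Theorem 2 is artificial. We now show that the invariant distribution and the observed behavior also separate in a standard model.

*Model.* Let $l_k(\theta)=-\log(1+e^{-z_k^T\theta})$, where $z_k=(2y_k-1)x_k\in\mathbb R^d$, and let the prior be $N(0,\Sigma_0)$. Let $\tilde l_k$ be the second order Taylor polynomial of $l_k$ at the posterior mode $\theta^*$. Write
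$$H_k=-\nabla^2l_k(\theta^*)=\omega_kz_kz_k^T,\qquad H=\sum_kH_k.$$

*Estimators.* We consider PPS with these proxies, which is an instance of the surrogate method of QVK. We ignore the null set of $\theta$ on which a weight vanishes. We also consider the difference estimator of Quiroz et al. (2019), with the control variates of Bardenet et al. (2017):
$$p_k=1/n,\qquad \zeta(k)=\tilde l+n(l_k-\tilde l_k).$$
In both cases the subsample size may be adaptive or fixed at $m$, the latter corresponding to $v=\infty$. Assumption 1 is not used in this section.

**Assumption 2.** *The quantities $d$, $\Sigma_0$ and $v$ are fixed. As $n\to\infty$, $\max_k|z_k|$ and $|\theta^*|$ are bounded, and the smallest eigenvalue of $H/n$ is bounded away from zero.*

**Theorem 3.**

i. *Use the difference estimator, and suppose that $(d-1)H-\Sigma_0^{-1}$ is positive definite. Then, for every $m$,*
$$\int p_m(y|\theta)p(\theta)\,d\theta=\infty .$$

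*Under Assumption 2 there are also positive constants $r,R,c,C$ such that the following hold for large $n$, with $B=\{|\theta-\theta^*|\le r\}$.*

ii. *Suppose that $m=o(n/\log n)$. For PPS,*
$$\pi(B)\ge1-e^{-cn},\qquad \pi_m(B)\le e^{-cn}.$$
*The same holds for the difference estimator if $d\ge2$ and the prior is truncated to any bounded set containing $\{|\theta-\theta^*|\le R\}$.*

iii. *Let $\pi_m^B\propto p_m(y|\theta)p(\theta)1_B(\theta)$. For both estimators and all $2\le m\le n$,*
$$\int|\pi_m^B(\theta)-\pi(\theta)|\,d\theta\le Cn^{-3/2}m^{-2}.$$
*Run the sampler with a Gaussian random walk proposal of covariance $O(1/n)$, from $\theta_0$ uniform on $\{|\theta-\theta^*|\le n^{-1/2}\}$. With probability at least $1-CTe^{-cn}$, its first $T$ states coincide with those of the sampler restricted to $B$, whose target is $\pi_m^B$.*

The condition in (i) holds whenever $d\ge2$ and the observed information exceeds the prior precision. Theorem 1 of Quiroz et al. (2019) states a total variation error of $O(n^{-1}m^{-2})$ and is applied there to logistic regression. By (i), the distribution in that statement does not exist on $\mathbb R^d$. By (ii), a large compact parameter space does not restore the bound. Part (iii) gives a valid replacement.

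*Remark.* Quiroz et al. (2019) use the divisor $m^2$ in (2.1). This does not affect the proofs of (i) and (ii). The faster rate in (iii) uses the divisor $m(m-1)$ of QVK, which cancels a second order term $\sigma_\zeta^2/(2m^2)$.

## 4. Conclusions and future research

The adaptive sampler of QVK is accurate under a kurtosis bound alone, for a number of iterations whose exponential rate is the best possible at its minimal cost. Its invariant distribution is a poor guide to this accuracy. In logistic regression that distribution is wrong or nonexistent, while a random walk chain started near the mode takes exponentially long to reveal it.

The constants in Theorem 1 are large and have not been optimized, so the sufficiency half of Corollary 1 is an asymptotic statement. We have not determined the power of $m$ in the cutoff time. Correlated and block updates of the subsample share the invariant distribution in Theorem 3, but the analogue of Theorem 1 for them remains open.

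## Supplementary material: proofs

In Lemmas 1–4 and the proof of Theorem 1, Assumption 1 holds and $C$ denotes constants that depend only on $K$ and $v$. If $\sigma_\zeta=0$, then $W=1$ and we take $G$ to be the whole space. Otherwise put
$$X_i=\zeta_i-l,\quad Y_i=X_i/\sigma_\zeta,\quad \lambda=\sigma_\zeta^2/v,\quad Q_j=\sum_{i\le j}(Y_i-\bar Y_j)^2,\quad V_j=\frac{Q_j}{j-1},$$
where $\bar X_j$ and $\bar Y_j$ denote sample means. Then $\hat\sigma_j^2=v\lambda V_j/j$, and at the stopping time
$$\lambda V_N\le N,\qquad \max_{i\le N}|X_i-\bar X_N|\le\sqrt v\,N. \tag{S.1}$$
The second inequality holds because $\sum_{i\le N}(X_i-\bar X_N)^2\le vN^2$.

The first lemma is the source of the exponent $\rho$.

**Lemma 1.** *Let $\rho_t=\rho+(1-\rho)e^{-t/\rho}$ for $t>0$.*

i. *For every real $a$, $\;E[e^{-t(Y_1-a)^2}]\le\rho_t$.*

ii. *For $j\ge2$ and $s\ge0$, $\;\Pr(Q_j\le s)\le\sqrt j\,e^{ts}\rho_t^{\,j-1}$.*

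*Proof.* (i) Let $\phi=e^{-t(Y_1-a)^2}$, $q=q(t)=E\phi$ and $o=(1-q)/q$. Let $\mu$ and $\tau^2$ be the mean and variance of $Y_1$ under the law with density $\phi/q$. We have $\operatorname{Var}\phi\le q(1-q)$, $\operatorname{Var}(Y_1^2)\le K-1$, and
$$\operatorname{Cov}(\phi,Y_1)=q\mu,\qquad \operatorname{Cov}(\phi,Y_1^2)=q(\mu^2+\tau^2-1).$$
By Cauchy-Schwarz, $\mu^2\le o$ and $1-\mu^2-\tau^2\le\sqrt{(K-1)o}$. Hence $f(o)\ge1-\tau^2$, where $f(x)=x+\sqrt{(K-1)x}$.

Let $o_*=(1-\rho)/\rho\le1$. Since $\rho(1-\rho)=1/(K+3)$, we have $o_*+1/o_*=K+1$, which gives $f(o_*)=1$. The slope of $f$ is at least one, so $o_*-o\le\tau^2$, that is, $1/\rho-1/q\le\tau^2$. Therefore
$$q-\rho\le\rho q\tau^2\le\rho E[(Y_1-a)^2\phi]=-\rho q'(t).$$
Thus $e^{t/\rho}(q(t)-\rho)$ is nonincreasing, and its value at $t=0$ is $1-\rho$.

(ii) Let $I=\int e^{-ta^2}da$. From $\sum_{i\le j}(Y_i-a)^2=Q_j+j(\bar Y_j-a)^2$ we obtain
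$$\frac{I}{\sqrt j}E[e^{-tQ_j}]=\int\big(E[e^{-t(Y_1-a)^2}]\big)^j\,da\le\rho_t^{\,j-1}I.$$
Markov's inequality finishes the proof. □

We use two special cases. For $t=\log j$ we have $\rho_t\le\rho(1+1/j)$, so
$$\Pr(Q_j\le s)\le e\,j^{s+1/2}\rho^{\,j-1}. \tag{S.2}$$
For $t=1$, put $\epsilon=\frac12\log(1/\rho_1)\in(0,\frac12)$. Then $\Pr(V_j\le\epsilon)\le\sqrt j\,e^{-\epsilon(j-1)}$. Summing over $j\ge a$ and using (S.1) gives
$$\Pr(a\le N\le\epsilon\lambda)\le Ce^{-\epsilon a/2}\qquad(a\ge m). \tag{S.3}$$

**Lemma 2.** *Let $m'=\bar m$ if observations are added one at a time, and $m'=m$ otherwise. Let $D=\min\{1,|N/\bar m-1|\}$.*

i. *For $a\ge2\bar m$, $\;\Pr(N\ge a)\le C(\bar m/a)^2$.*

ii. *$E[D^2]\le C(1/m'+e^{-\epsilon m/2})$.*

*Proof.* The sample variances $V_j$ are U-statistics, so they form a reverse martingale. Their mean is one and their variance is
$$\frac1j\Big(E[Y_1^4]-\frac{j-3}{j-1}\Big)\le\frac{K+1}j.$$
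By Doob's inequality, $R_a=\sup_{j\ge a}|V_j-1|$ satisfies $E[R_a^2]\le4(K+1)/a$ for $a\ge2$.

If $N>m$, the previously inspected size $j\ge m$ satisfies $N\le1+\lambda V_j$ by (2.2). When observations are added one at a time, $j=N-1$, so either $N\le\bar m+1$ or $j\ge\bar m$. In all cases
$$N\le1+\bar m(1+R_{m'}).$$
Thus $N\ge a\ge2\bar m$ forces $R_{m'}\ge a/(4\bar m)$, which proves (i).

If $N\ge\bar m$, the same inequality gives $D\le1/\bar m+R_{m'}$. If $N<\bar m$, then $\bar m=\lambda$ and there are two cases. The event $N\le\epsilon\lambda$ has probability at most $Ce^{-\epsilon m/2}$ by (S.3). Off this event, (S.1) gives $D\le1-V_N\le R_{\max(m,\epsilon\lambda)}$. These bounds prove (ii). □

**Lemma 3.** *There is an $s\ge2$, depending only on $K$ and $v$, such that*
$$G=\{N^2\ge s\lambda,\ \ |\bar X_N|\le2\sqrt v\,N\}$$
*satisfies $\Pr(G^c)\le Cm^{s+1/2}\rho^m$ and $E[e^{4|\log W|}1_G]\le C$.*

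*Proof.* Suppose that $N=j$ and $G$ fails. If $j^2<s\lambda$, then $Q_j\le s$ by (S.1), and (S.2) applies. If $j^2\ge s\lambda$, then (S.1) forces $|X_i|>\sqrt v\,j$ for every $i\le j$. By Chebyshev's inequality and independence, this has probability at most $(\lambda/j^2)^j\le2^{-j}\le\rho^j$. Summing over $j\ge m$ proves the first claim for any fixed $s\ge2$.

For the second claim, let $a\in\{m,2m,4m,\dots\}$ and $G_a=G\cap\{a\le N<2a\}$. On $G_a$, (S.1) gives $|X_i|\le6\sqrt v\,a$ for $i\le N$. Put
$$\xi_i=\min\{X_i/a,\,6\sqrt v\},\qquad Z=\max_{0\le j\le2a}\sum_{i\le j}\xi_i.$$
Then $\bar X_N\le Z$ on $G_a$. Since $E\xi_1\le0$, $E\xi_1^2\le v\lambda/a^2$ and $\xi_1\le6\sqrt v$, Taylor's theorem gives $E[e^{9\xi_1}]\le e^{C_1\lambda/a^2}$, where $C_1$ depends only on $v$. The maximal inequality for nonnegative supermartingales yields
$$\Pr(Z>x)\le e^{2C_1\lambda/a-9x},\qquad\text{hence}\qquad E[e^{8Z}]\le9e^{2C_1\lambda/a}.$$
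The same argument applies to $-X_i$. By Cauchy-Schwarz,
$$E[e^{4|\bar X_N|}1_{G_a}]\le\sqrt{18}\,e^{C_1\lambda/a}\Pr(a\le N<2a)^{1/2}. \tag{S.4}$$

Choose $s=\max\{2,32C_1/\epsilon\}$, and sum (S.4) over two ranges of $a$.

- Suppose $2a\le\epsilon\lambda$. The set $G_a$ is empty unless $4a^2\ge s\lambda$, and in that case $C_1\lambda/a\le\epsilon a/8$. By (S.3), the right side of (S.4) is then at most $Ce^{-\epsilon a/8}$, which is summable.
- Suppose $2a>\epsilon\lambda$. Then $e^{C_1\lambda/a}\le C$ and $a\ge\epsilon\bar m/2$. At most $C$ such values of $a$ lie below $2\bar m$. By Lemma 2(i), the others contribute at most $C\sum_{a\ge2\bar m}\bar m/a\le C$.

Since $|\log W|\le|\bar X_N|+v/2$, the claim follows. □

**Lemma 4.** *For $m\ge m_0$, $\;|E[W1_G]-1|\le C\{(m')^{-1/2}+e^{-m/C}\}$.*

*Proof.* We compare $W$ with a stopped martingale. Let $x_i=X_i/\bar m$. Then
$$Ex_1=0,\qquad Ex_1^2\le v/\bar m,\qquad E|x_1|^3\le C\bar m^{-3/2},\qquad Ex_1^4\le C\bar m^{-2}.$$
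For all real $x$,
$$|e^{x-x^2/2}-1-x|\le C|x|^3,\qquad e^{4x-2x^2}\le1+4x+Cx^2.$$
By the first inequality, $\kappa=E[e^{x_1-x_1^2/2}]$ satisfies $|\log\kappa|\le C\bar m^{-3/2}$ when $m_0$ is large enough. Define
$$M_j=\kappa^{-j}\prod_{i\le j}e^{x_i-x_i^2/2},\qquad J=\lceil2\bar m\rceil,\qquad M=M_{\min(N,J)}.$$
The sequence $M_j$ is a martingale with mean one, and the second inequality gives $E[M_J^4]\le C$. By optional stopping, $E[M]=1$ and $E[M^4]\le C$. By Doob's inequality, $U=\max_{j\le J}|\sum_{i\le j}x_i|$ also has $E[U^4]\le C$.

Let $A=G\cap\{D\le1/2\}$, $S=\sum_{i\le N}x_i$ and $\nu=N/\bar m$. On $A$ we have $N\le J$, and
$$\log W=\frac S\nu-\frac{\hat\sigma_N^2}2,\qquad \log M=S-\nu\Big(\nu-\frac1{\bar m}\Big)\frac{\hat\sigma_N^2}2-\frac{S^2}{2N}-N\log\kappa.$$
Using $\hat\sigma_N^2\le v$ and $|W-M|\le(W+M)|\log W-\log M|$, we obtain on $A$
$$|W-M|\le C(W+M)\{D(1+U)+U^2/\bar m+\bar m^{-1/2}\}.$$
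The variables $W1_G$, $M$ and $U$ are bounded in $L^4$, so Hölder's inequality gives
$$E[|W-M|1_A]\le C(\|D\|_2+\bar m^{-1/2}).$$
On the complement,
$$E[(W1_G+M)1_{A^c}]\le C\Pr(A^c)^{1/2}\le C\{\|D\|_2+\Pr(G^c)^{1/2}\}.$$
Add these bounds and apply Lemmas 2(ii) and 3. □

The last lemma is used for Theorem 3. It does not need Assumption 1, and it allows $v=\infty$.

**Lemma 5.** *If $|\zeta_1-l|\le b$ almost surely, then $|E[W]-1|\le Cb^3e^{2b}m^{-2}$, where $C$ depends only on $v$.*

*Proof.* Assume $b>0$ and put $v_1=\min(v,1)$. If $b^2>v_1m/2$, then $m^2\le Cb^3e^b$, and the claim follows from $0\le W\le e^b$.

Otherwise $\hat\sigma_m^2\le b^2/(m-1)\le v$, so $N=m$. Put
$$Z=\sqrt m\,\bar X_m/b,\qquad S=m\hat\sigma_m^2/b^2\in[0,2],\qquad \tau=\sigma_\zeta^2/b^2\le1.$$
The entire function $F(t)=E[e^{tZ-t^2S/2}]$ satisfies $F(b/\sqrt m)=E[W]$. Because $EZ=0$ and $EZ^2=ES=\tau$, the function $F-1$ has a zero of order at least three at the origin.

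Let $t$ be complex with $|t|\le1$. Hoeffding's lemma gives $E|e^{tZ}|^2\le e^2$, and $E(S-\tau)^2\le C/m$. Hence
$$|F(t)-e^{-t^2\tau/2}E[e^{tZ}]|\le Cm^{-1/2}.$$
The numbers $E[e^{tX_1/(b\sqrt m)}]$ and $e^{t^2\tau/(2m)}$ have modulus at most $e^{1/(2m)}$ and differ by at most $Cm^{-3/2}$. Their $m$th powers therefore differ by at most $Cm^{-1/2}$.

It follows that $|F-1|\le Cm^{-1/2}$ on the unit disc. The maximum principle, applied to $(F(t)-1)/t^3$, improves this to $|F(t)-1|\le Cm^{-1/2}|t|^3$. Take $t=b/\sqrt m\le1$. □

*Proof of Theorem 1.* Parts (i) and (ii), and the refinement of (ii) in (iv), follow from Lemmas 3 and 4.

For (iii) we compare the sampler with a restricted chain, a device also used by Medina-Aguayo et al. (2020). The variance comparison adapts that of Sherlock (2024); see also Deligiannidis and Lee (2018).

Let $W_\circ=W1_G$, $w(\theta)=E[W_\circ]$ and $\bar w=\pi(w)$. Take $m_0$ so large that $\frac12\le w\le\frac32$. Let $P_\circ$ be the kernel that acts like the sampler but rejects subsamples outside $G$. It is reversible for
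$$\Pi(d\theta,du)=\pi(d\theta)\,p(du|\theta)\,W_\circ/\bar w,$$
whose $\theta$-marginal is $\pi_\circ=\pi w/\bar w$. We have
$$|\pi_\circ(h)-\pi(h)|=\big|\pi\{(w-1)(h-\pi(h))\}\big|/\bar w\le2\pi(|w-1|). \tag{S.5}$$

For $f\in L^2(\Pi)$ put $\bar f(\theta)=E[W_\circ f]/w(\theta)$. Let primes refer to an independent subsample at $\theta'$. By Cauchy-Schwarz,
$$\{ww'(\bar f-\bar f')\}^2\le E[W_\circ W_\circ'\max(W_\circ,W_\circ')]\;E[\min(W_\circ,W_\circ')(f-f')^2].$$
The first factor on the right is at most $C$ by (i). If $\Lambda$ is the full-data M-H ratio, then
$$\min(W_\circ,\Lambda W_\circ')\ge\min(1,\Lambda)\min(W_\circ,W_\circ').$$
Integrate over $\theta\sim\pi$ and the proposal. The Dirichlet forms $\mathcal E_\circ$ of $P_\circ$ and $\mathcal E$ of the full-data chain then satisfy
$$C\,\mathcal E_\circ(f)\ge\mathcal E(\bar f)\ge g\operatorname{Var}_\pi(\bar f)\ge\tfrac13g\operatorname{Var}_{\pi_\circ}(\bar f).$$
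With $h_0=h-\pi_\circ(h)$, this gives
$$\langle h_0,f\rangle_\Pi^2=\operatorname{Cov}_{\pi_\circ}(h,\bar f)^2\le(C/g)\,\mathcal E_\circ(f).$$

Choose $f=(1+\delta-P_\circ)^{-1}h_0$, for which $\mathcal E_\circ(f)\le\langle h_0,f\rangle_\Pi$, and let $\delta\downarrow0$. The spectral measure $\chi$ of $h_0$ then satisfies $\int(1-x)^{-1}\chi(dx)\le C/g$. For $-1\le x<1$ we have $\sum_{i,j<T}x^{|i-j|}\le2T/(1-x)$. Hence the stationary $P_\circ$-chain obeys
$$E[(\bar h_T-\pi_\circ(h))^2]\le C/(gT).$$

Let $\psi\le\beta$ be the density of $\theta_0$ with respect to $\pi$. The actual initial law, restricted to $G$, has density $\psi\bar w/W$ with respect to $\Pi$. Its squared $L^2(\Pi)$ norm is
$$\bar w\,\pi\big(\psi^2E[W^{-1}1_G]\big)\le C\beta.$$
By Cauchy-Schwarz, the expected value of $|\bar h_T-\pi_\circ(h)|$ for the $P_\circ$-chain under this initial measure is at most $C\sqrt{\beta/(gT)}$.

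Driven by the same random numbers, the sampler and the $P_\circ$-chain agree unless one of the first $T$ subsamples falls outside $G$. That event has probability at most $Tm^C\rho^m$. Together with (S.5), this proves (iii) and the rest of (iv). □

*Proof of Theorem 2.* Take $\theta\in\{0,1\}$ with a uniform prior, $n=2$ and $L>0$. Always propose the other parameter value. Set
$$\begin{aligned}
\theta=0:&\quad l_1=\tilde l_1=l_2=\tilde l_2=-L,\\
\theta=1:&\quad l_1=\tilde l_1=-\rho L,\qquad \tilde l_2=-(1-\rho)L,\qquad l_2=\tilde l_2-2L.
\end{aligned}$$
Splitting each observation into equal parts gives the same example for any larger $n$.

At $\theta=0$ the draws are constant. At $\theta=1$ they have a two-point law with kurtosis $K$, and equal $\tilde l=-L$ with probability $\rho$. Since $l(0)=-2L$ and $l(1)=-3L$, we have $\pi(0)\ge1-e^{-L}$. The right spectral gap is $1+e^{-L}$.

At $\theta=0$ the procedure returns $e^{-2L}$. At $\theta=1$, let $N_0$ be the number of draws it would make if all of them equalled $-L$. This number depends only on its internal randomization. The procedure therefore returns $e^{-L}$ with probability at least $E[\rho^{N_0}]$, which is at least $\rho^m$ by Jensen's inequality.

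Let $a_t$ be the probability that the state at time $t$ has $\theta=1$ and $\hat p=e^{-L}$. Such a state is entered from $\theta=0$ with probability at least $\rho^m$, and is left with probability $e^{-L}$. Thus
$$a_{t+1}\ge a_t-e^{-L}+\rho^m\Pr(\theta_t=0).$$
Summing over $t<T$, with $h=1_{\{\theta=0\}}$, gives $E[\bar h_T]\le\rho^{-m}(1/T+e^{-L})$. Choose $L$ with $(1+\rho^{-m})e^{-L}\le\eta$. □

*Proof of Theorem 3.* (i) The hypothesis implies that $H$ is positive definite. Since $\sum_k\omega_kz_k^TH^{-1}z_k=d$, some $k$ has $\omega_kz_k^TH^{-1}z_k\ge d/n$. For the unit vector $a$ in the direction of $H^{-1}z_k$, this gives
$$a^T(nH_k-H)a\ge(d-1)\,a^THa. \tag{S.6}$$
The function $l_k$ grows at most linearly, so for fixed data
$$\zeta(k)+\log p(\theta)=\tfrac12\theta^T(nH_k-H-\Sigma_0^{-1})\theta+O(1+|\theta|).$$
By (S.6), this tends to $+\infty$ on an open cone around $a$. Integrating (2.3) over the cone proves (i).

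For the remaining parts, constants may depend on the bounds in Assumption 2 and on the proposal scale, but not on $n$ or $m$. Write $\Delta=\theta-\theta^*$. The Hessian of $-\log\pi$ is at most $CnI$ everywhere, and at least $cnI$ for $|\Delta|\le1$. By log-concavity, there is a $c_2>0$ with
$$\pi(\theta)\le Cn^{d/2}e^{-c_2n\min(|\Delta|^2,|\Delta|)},\qquad \pi(\theta)\ge cn^{d/2}\ \text{ for }|\Delta|\le n^{-1/2}. \tag{S.7}$$

On a ball of small fixed radius about $\theta^*$, all $l_k$ and $\tilde l_k$ lie in $[-C,-c_1]$ for some $c_1>0$, and $|l_k-\tilde l_k|\le C|\Delta|^3$. On that ball both estimators satisfy $p_k\ge c/n$ and $\zeta(k)-\tilde l=(l_k-\tilde l_k)/p_k$. Hence
$$\max_k|\zeta(k)-l|\le b(\theta):=C_2n|\Delta|^3.$$
Choose $r\le1$ so that $B$ lies in that ball, $4C_2r\le c_2$ and $4C_2r^3\le c_1$. By (S.7), $\pi(B^c)\le e^{-cn}$ for large $n$.

(ii) We find an index $k$ and a unit ball $B'$, centered at $\theta^*+(R-1)a$ for a unit vector $a$, on which
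$$p_k\ge c/n,\qquad \zeta(k)\ge-c_1n/2. \tag{S.8}$$

For the difference estimator, take $k$ and $a$ from (S.6). On $B'$ we have $\zeta(k)\ge cnR^2-CnR$, which is nonnegative for large $R$.

For PPS, note first that $\hat p\le1$, so $\pi_m$ is proper. Since $\operatorname{tr}H\ge cn$, some $k$ has $|z_k|\ge c$. Take $a=z_k/|z_k|$. For large $R$, on $B'$,
$$|\tilde l_k|\ge cR^2,\qquad \sum_j|\tilde l_j|\le CnR^2,\qquad |l_k|\le Ce^{-cR},$$
with constants independent of $R$. Thus $p_k\ge c/n$ and $\zeta(k)\ge-Cne^{-cR}$, which gives (S.8) for large $R$.

The prior mass of $B'$ is bounded below. By (2.3) and (S.8),
$$\int_{B'}p_m(y|\theta)p(\theta)\,d\theta\ge c\,(c/n)^me^{-c_1n/2}=e^{-c_1n/2-o(n)}.$$
On $B$ we have $p_m(y|\theta)\le e^{l+b}\le e^{-3c_1n/4}$. Taking the ratio proves (ii).

(iii) By Lemma 5, (S.7) and the choice of $r$,
$$\int_B|E[W]-1|\,d\pi\le\frac{Cn^3}{m^2}\int|\Delta|^9n^{d/2}e^{-c_2n|\Delta|^2/2}\,d\Delta\le Cn^{-3/2}m^{-2}.$$
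Normalizing, and using $\pi(B^c)\le e^{-cn}$ and $m\le n$, proves the first claim.

On the support of $\theta_0$ we have $W\ge e^{-b-b^2}\ge c$. With (S.7), this shows that the initial law of $(\theta_0,u_0)$ is at most $C$ times the invariant law of the restricted sampler. The same bound then holds for the restricted sampler at all later times.

Since $E[W]\le e^b$ on $B$, (S.7) gives $\pi_m^B(|\Delta|>r/2)\le Ce^{-cn}$. A proposal increment exceeds $r/2$ in length with probability at most $Ce^{-cn}$. Each step of the restricted sampler therefore proposes a point outside $B$ with probability at most $Ce^{-cn}$. The two samplers agree until this first happens, and a union bound completes the proof. □
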